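# Long-Run Behavior of SGD in ReLU Networks: Neuron Coalescence and Convergence to Strict Saddles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study where online stochastic gradient descent with weight decay ends up when it trains a two-layer ReLU network on a fixed data distribution. If the gradient noise excites every direction, SGD with small steps is known to concentrate near local minimizers and to avoid strict saddles. We show that both conclusions fail for the network's own sampling noise. With fixed output signs, at every width and every sufficiently small constant step size, all neurons of the same sign coalesce almost surely. The long-run distribution is therefore carried by networks with two distinct neurons. When both layers are trained on positive targets, a single direction survives. In an explicit regression problem the limit consists of strict saddles of the population objective. There, SGD with steps $\alpha/t$ and weight decay $\lambda$ converges to these saddles with positive probability if and only if $\alpha\lambda>1$.

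## 1 Introduction

Neural network objectives have many saddle points, and stochastic gradient descent (SGD) is commonly expected to leave them behind. Two kinds of theorems support this expectation. With vanishing steps, SGD almost surely does not converge to a strict saddle (Pemantle, 1990; Mertikopoulos et al., 2020). With a small constant step, its long-run distribution resembles a Gibbs measure concentrated near local minimizers (Azizian et al., 2024).

Both kinds assume nondegenerate noise. Neural networks violate this assumption, because identical neurons receive identical updates. Large steps can then make a saddle attractive (Ziyin et al., 2022; Chen et al., 2023), but that effect disappears as the step size tends to zero. The basic case has remained open: *With small steps and only its own sampling noise, does SGD on a neural network avoid strict saddles and concentrate near local minimizers?*

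We answer this question negatively for ReLU networks with weight decay, and we describe what happens instead.

**Main Contributions**

- In Theorem 4, we show that an infinite stream of samples induces only finitely many activation histories on the neurons, uniformly in the width. With fixed output signs, all neurons of the same sign coalesce almost surely.
- In Theorem 5, we give a regression problem in which constant-step SGD concentrates near strict saddles from every initialization with nonzero neurons. Under Robbins–Monro steps it converges to such a saddle with probability that can be arbitrarily close to one. For steps $\alpha/t$ we locate the exact threshold, $\alpha\lambda=1$.
- In Theorem 7, we train both layers and prove almost sure collapse to a single neuron for a class of positive targets.

Our starting point is an idea of Liang, Jacobs and Montúfar (2026). They cut parameter space along the hyperplanes defined by a finite training set, show that each activation pattern supports at most one learned direction, and bound the effective width by counting cells. We apply this subdivision to the trajectory of SGD on an infinite stream. The observation that nearby ReLU units rarely receive different gates is due to Zhao et al. (2026), whose work is the closest to ours.

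**Organization** Section 2 reviews related work and Section 3 fixes the setting. Section 4 states the results and Section 5 discusses them. Section 6 explains the proofs, which are completed in the appendices.

## 2 Related Work

**Saddle Avoidance and Long-Run Distributions** Avoidance theorems for stochastic approximation require noise in the unstable directions (Pemantle, 1990; Brandière and Duflo, 1996; Mertikopoulos et al., 2020). Daneshmand et al. (2018) proposed that sampling noise supplies it, and verified this for learning halfspaces. The constant-step results of Fort and Pagès (1999) and Azizian et al. (2024) on instability of saddles use related assumptions.

**Collapse onto Invariant Sets** Sato et al. (2020) related plateaus in online learning to synchronization by common noise. Chen et al. (2023) gave a local attraction criterion for a diffusion model of SGD, in which the admissible negative curvature is proportional to the step size. Joudaki et al. (2026) proved that sets of cloned units are invariant and left their stability open. Zhao et al. (2026) showed that a pretrained two-unit ReLU network stays near such a set for an exponentially long time.

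**Alignment on Finite Data** For finite training sets, alignment along finitely many directions has been derived from small initialization (Maennel et al., 2018), from the stationary measure of noisy SGD (Liang et al., 2026), and from gradient flow with weight decay under assumptions on the trajectory (Xu et al., 2026). The bounds on the number of directions grow with the sample size.

**Synchronization** Combining local contraction with accessibility is a standard way to prove synchronization of random dynamical systems (Baxendale, 1991; Flandoli et al., 2017). We follow that scheme for discontinuous maps. Finiteness of the set of itineraries has a deterministic counterpart for piecewise contractions (Brémont, 2006).

## 3 Preliminaries

### 3.1 Online SGD for Two-Layer Networks

For $d\ge2$, consider
$$f(x)=\frac1N\sum_{i=1}^N a_i\,(w_i^\top x)_+,\qquad x\in\mathbb R^d.$$
The samples $(x_t,y_t)_{t\ge0}$ are i.i.d., and $\mathcal F_t$ is generated by those before step $t$. The loss $\ell(f,y)$ is either $\frac12(f-y)^2$ with $|y|\le1$, or $\log(1+e^{-yf})$ with $y=\pm1$. Write $r(f,y)=-\partial_f\ell(f,y)$ and $r_t=r(f_t(x_t),y_t)$.

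The weight decay $\lambda>0$ is fixed. The steps $\eta_t\le\min\{\frac12,\frac1{2\lambda}\}$ are positive and nonincreasing. Put
$$q_t=1-\lambda\eta_t,\qquad Q_t=\prod_{s<t}q_s,\qquad Q_{s,t}=Q_t/Q_s.$$
With the *gate* $g_{i,t}=\mathbf 1\{w_{i,t}^\top x_t>0\}$, the update is
$$w_{i,t+1}=q_t\,w_{i,t}+\eta_t\,a_i\,r_t\,g_{i,t}\,x_t. \tag{1}$$
This is SGD with step $N\eta_t$ on
$$F(W)=\mathbb E\,\ell(f(x),y)+\frac{\lambda}{2N}\sum_i\|w_i\|^2.$$
The initial weights are arbitrary subject to $0<\|w_{i,0}\|\le R_0$. Outside Theorem 7 and its proof, the output weights $a_i\in\{\pm1\}$ are fixed.

The sequence $(g_{i,t})_t$ is the *history* of neuron $i$. A step *splits* a set of neurons if their gates are not all equal.

**Assumption 1** We have $\|x\|\le1$, and $\mathbb P(|e^\top x|\le\epsilon)\le L\epsilon$ for all unit vectors $e$ and all $\epsilon>0$.

**Assumption 2** The law of $x/\|x\|$ is at least $1/L$ times the uniform law on the sphere. For the squared loss, the conditional density of $y$ given $x$ is at most $L$.

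For the logistic loss, nothing is assumed about the labels.

**Lemma 3 (A Priori Bounds)** *Under Assumptions 1 and 2, after enlarging $L$, there are $G$ and $R$ such that almost surely*
$$|r_t|\le G,\qquad 0<\|w_{i,t}\|\le R,\qquad \mathbb P(|r_t|\le\epsilon\mid\mathcal F_t,x_t)\le L\epsilon.$$
*The constants do not depend on $N$ or on the steps.*

### 3.2 Probabilistic Tools

We use four standard facts.

- *Lévy's law:* $\mathbb P(A\mid\mathcal F_t)\to\mathbf 1_A$ almost surely for $A\in\mathcal F_\infty$.
- *Conditional Borel–Cantelli:* almost surely, events $A_t\in\mathcal F_{t+1}$ occur finitely often if and only if $\sum_t\mathbb P(A_t\mid\mathcal F_t)<\infty$.
- *Ville's inequality:* a nonnegative supermartingale started at $X_0$ reaches level $u$ with probability at most $X_0/u$.
- *Robbins and Siegmund (1971):* suppose $\mathbb E[H_{t+1}\mid\mathcal F_t]\le H_t-A_t+B_t$, with all terms nonnegative and adapted. Then, almost surely on $\{\sum B_t<\infty\}$, $H_t$ converges and $\sum A_t<\infty$.

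## 4 Main Results

### 4.1 Coalescence at Constant Step Size

**Theorem 4 (Neurons Coalesce)** *Let Assumptions 1 and 2 hold, and let $\eta_t\equiv\eta$ and $q=1-\lambda\eta$.*

*(i) Group the neurons by output weight and infinite history. The expected number of groups is at most $C\eta^{-5d}$, with $C$ independent of $N$ and $\eta$. At time $t$, every group has diameter at most $2R_0q^t$.*

*(ii) There are $C,\kappa>0$, independent of $N$, such that whenever $a_i=a_j$,*
$$\mathbb P(\text{some step } s\ge t\text{ splits }\{i,j\})\le Ce^{-\kappa t},\qquad \mathbb E\|w_{i,t}-w_{j,t}\|\le Ce^{-\kappa t}.$$

In particular, $f_t$ almost surely approaches the set of width-two networks, uniformly on the unit ball. Every stationary distribution on nonzero neurons is carried by networks in which $w_i=w_j$ whenever $a_i=a_j$.

This holds however many neurons the task requires. For example, a network with one neuron of each sign is positive on at most one of $x$ and $-x$, and negative on at most one. For symmetric inputs and an even target such as XOR, it has the correct strict sign with probability at most $1/2$.

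### 4.2 Convergence to Strict Saddles

Consider the following regression problem with the squared loss. The input is uniform on the unit sphere. The label is independent of the input and has a bounded density and a positive mean. We take $N\ge2$ and all $a_i=1$. Define
$$m=\mathbb E[y]\,\mathbb E(x_1)_+,\qquad \mu=\lambda+\tfrac1{2d},\qquad \rho=m/\mu,\qquad \Sigma=\{W: w_1=\dots=w_N,\ \|w_1\|=\rho\},$$
where $x_1$ is here the first coordinate of $x$.

Let $\phi_{ij}$ be the angle between $w_i$ and $w_j$, and let $\bar w$ be the mean of the $w_i$. The arc-cosine formula (Cho and Saul, 2009) gives
$$F=\tfrac12\mathbb Ey^2+\frac1N\sum_i\Big(\frac\lambda2\|w_i\|^2-m\|w_i\|\Big)+\frac{\|\bar w\|^2}{4d}+\sum_{i,j}\frac{\|w_i\|\|w_j\|(\sin\phi_{ij}-\phi_{ij}\cos\phi_{ij})}{4\pi dN^2}. \tag{2}$$
Near $\Sigma$, the last sum is $C^2$ and of order $\max\phi_{ij}^3$. Hence $F$ is $C^2$ there and $\nabla F=0$ on $\Sigma$. In a direction $(\xi_i)$ with $\xi_i\perp w_1$ and $\sum_i\xi_i=0$, its second derivative is
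$$\frac1N\Big(\lambda-\frac m\rho\Big)\sum_i\|\xi_i\|^2=-\frac1{2dN}\sum_i\|\xi_i\|^2.$$
Thus every point of $\Sigma$ is a strict saddle, for every $\lambda>0$.

Besides constant steps, we consider the Robbins–Monro schedules
$$\eta_t=\eta\ \ (t\le T),\qquad \eta_t=\alpha t^{-\gamma}\ \ (t\ge T),\qquad \alpha=\eta T^\gamma,\quad \tfrac12<\gamma\le1, \tag{3}$$
where $T\ge1$ is an integer. Distances to $\Sigma$ use the norm $\max_i\|w_i\|$.

**Theorem 5 (A Sharp Threshold for Saddle Avoidance)** *In this problem the following hold.*

*(i) For constant steps, $\limsup_t\mathbb E\operatorname{dist}(W_t,\Sigma)^2\le C\eta$, with $C$ independent of $N$ and $\eta$.*

*(ii) Under (3), suppose $\gamma<1$, or $\gamma=1$ and $\alpha\lambda>1$. Then $W_t$ converges to a point of $\Sigma$ with positive probability. For fixed $\eta,\gamma,N$, this probability tends to one as $T\to\infty$.*

*(iii) Under (3), suppose $\gamma=1$ and $\alpha\lambda\le1$. If the initial neurons are not all equal, then $\mathbb P(\operatorname{dist}(W_t,\Sigma)\to0)=0$.*

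The critical schedule $1/(\lambda t)$ is the classical one for $\lambda$-strongly convex problems. It avoids $\Sigma$ almost surely, whereas $2/(\lambda t)$ does not.

### 4.3 Training Both Layers

Now let $\theta_i=(a_i,w_i)$ and $\hat\theta_i=\theta_i/\|\theta_i\|$. Simultaneously with (1), update
$$a_{i,t+1}=q_t\,a_{i,t}+\eta_t\,r_t\,(w_{i,t}^\top x_t)_+.$$

**Assumption 6** The support of the data distribution contains a point with $x=0$. For every unit vector $e$:

(i) $\mathbb E[r(0,y)(e^\top x)_+]\ge2\lambda$;

(ii) the support contains a point with $x\in\mathbb R_+e$ and $\|x\|\,r(0,y)\ge2\lambda$.

For small $\lambda$, this covers inputs uniform on the ball, labeled by any bias-free ReLU teacher with values in $(0,1]$ on the unit sphere. An example is $y=\|x\|_1/\sqrt d$. Label noise is not required.

**Theorem 7 (Collapse to One Neuron)** *Let Assumptions 1 and 6 hold, and let $|a_{i,0}|<\|w_{i,0}\|\le R_0$. There is $\eta_*>0$, independent of $N$, with the following property. For every constant step $\eta\le\eta_*$, almost surely only finitely many steps split the network, and $\max_{i,j}\|\hat\theta_{i,t}-\hat\theta_{j,t}\|\to0$. Consequently, $f_t$ approaches the set of single neurons, uniformly on the unit ball.*

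## 5 Discussion of the Main Results

**The Role of the ReLU** The negative curvature at $\Sigma$ comes entirely from inputs on which the gates differ. At distance $\Delta$ from the diagonal, such an input has probability $O(\Delta)$ and moves a neuron by about $\eta$. The population gradient averages these events into a repulsion. A single trajectory may never see another one.

**The Role of Weight Decay** Between splits, distances are proportional to $Q_t$. The expected number of further splits is therefore governed by $\sum_tQ_t$. For $\eta_t=\alpha/t$ we have $Q_t\asymp t^{-\alpha\lambda}$, which explains the threshold.

**Time Scales** The groups in Theorem 4(i) contract over about $1/(\lambda\eta)$ steps. Complete coalescence can take far longer, and our lower bound on $\kappa$ is only of order $\exp(-C\eta^{-1}\log\eta^{-1})$ for small $\eta$. The results are thus compatible with learning guarantees over polynomial horizons. They concern the long-time limit that the Gibbs description also addresses.

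**Comparison with Zhao et al. (2026)** They consider two units, inputs uniform on a disk, and a pretraining phase that brings the units close. SGD then stays near proportional units with high probability, for a time exponential in $1/\eta$. Their analysis allows minibatches, which ours does not. Our results need no pretraining, hold at every width and in every dimension $d\ge2$, and show that coalescence is permanent and has probability one. We also treat vanishing steps, with a matching converse.

**Comparison with Liang et al. (2026)** Their algorithm adds independent Gaussian noise to each neuron, and its stationary measure minimizes a free energy. The number of directions is bounded through the geometry of a finite data set. Without injected noise, we find that the surviving directions need not form even a local minimizer.

## 6 Proof of the Main Results

### 6.1 Subdivision of Parameter Space

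A *test neuron* follows (1), with its own gates and the network's residuals, but does not contribute to $f$. The samples divide the test neurons of a given sign into cells according to their histories. On each cell, the map from time $0$ to time $t$ is $w\mapsto Q_tw+\text{const}$. Cells therefore shrink, and the following estimate shows that they are soon too small to be cut.

**Proposition 8 (Cutting Estimate)** *Under Assumptions 1 and 2, consider test neurons of one sign that start in a ball with center $z$ and radius $\delta$. Let $\mathcal N_t$ count their histories of length $t$. There are $C$ and $\vartheta<1$, depending only on $d$ and $L$, such that*
$$\mathbb E[\mathcal N_{t+1}-\mathcal N_t]\le C\vartheta^t\min\Big\{1,\frac\delta{\|z\|}\Big\}+C\sum_{s<t}\vartheta^{t-s}\Big(\frac{\delta Q_s}{\eta_s}\Big)^{1/4}\mathbb E\mathcal N_s. \tag{4}$$
*The same holds conditionally from any starting time, with the schedule shifted.*

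For a pair of neurons, the left side is the probability that their first split occurs at step $t$.

### 6.2 Gathering Neurons

A long run of inputs that activate none of a group of neurons shrinks the whole group toward zero. One input that activates all of them then moves them to nearly the same point.

**Proposition 9 (Gathering)** *Let Assumptions 1 and 2 hold, and suppose $Q_t/\eta_t\to0$. For each $k$ there is $\beta>0$ with the following property. Given $t$ and $\delta>0$, there are arbitrarily large times $n$, and numbers $p>0$, such that any $k$ neurons of one sign satisfy*
$$\beta\eta_n\le\|w_{i,n+1}\|\le2G\eta_n,\qquad \|w_{i,n+1}-w_{j,n+1}\|\le\delta\eta_n$$
*with probability at least $p$ given $\mathcal F_t$. For constant steps, $n-t$ and $p$ can be chosen independently of $t$ and $N$.*

These propositions give Theorem 4 and the first two parts of Theorem 5. For part (iii), we adapt the strategy of Pemantle (1990) to noise that vanishes at the saddle. Convergence would force the angles between neurons below their natural fluctuation scale, and we show that they cannot stay there.

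### 6.3 Trained Output Weights

Let $V=\frac1N\sum_i\|\theta_i\|^2$ and $V_*=\max\{2R_0^2,8/\lambda\}$. Call a state *admissible* if $V\le V_*$ and $|a_i|\le\|w_i\|\ne0$ for all $i$. Let $\mathcal T_\delta$ consist of the admissible states with $V>\lambda$ and
$$\max_i\big\|\hat\theta_i-(1,e)/\sqrt2\big\|<\delta\quad\text{for some unit vector } e.$$
The next two statements hold under Assumptions 1 and 6, for all constant $\eta$ below a threshold independent of $N$.

**Proposition 10 (Trapping)** *There is $\delta>0$ such that, from any state in $\mathcal T_\delta$, with probability at least $1/2$ no split ever occurs and $\max_{i,j}\|\hat\theta_i-\hat\theta_j\|\to0$.*

**Proposition 11 (Accessibility)** *For all $\delta,v>0$, the probability of entering $\mathcal T_\delta$ is bounded away from zero over admissible states with $V\ge v$.*

## 7 Conclusion

Online SGD with weight decay eventually merges the neurons of a two-layer ReLU network, even when merging raises the objective. The standard conclusions on saddle avoidance and concentration near minimizers therefore do not extend to these networks, however small the constant step.

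**Limitations** We treat bias-free networks, single-sample updates and continuous input distributions. Theorem 7 needs the positivity in Assumption 6. The converse in Theorem 5(iii) is proved only for the symmetric problem of Section 4.2.

**Future work** The main quantitative question is the true coalescence time as a function of $\eta$, $d$ and the batch size. It is also open whether the threshold $\alpha\lambda=1$ governs all strict saddles formed by duplicated neurons.

## Appendix

Appendices A, B and C prove Theorems 4, 5 and 7. The constants $C$ and $c$ may change between lines. A prime denotes the value after one step, and $\mathbb E_t$ and $\mathbb P_t$ condition on $\mathcal F_t$.

## Appendix A. Proof of Theorem 4

### A.1 Proof of Lemma 3

For the logistic loss, take $G=1$. For the squared loss, let $V=\frac1N\sum\|w_i\|^2$. Since $2rf\le y^2-r^2$ and $\eta\le q$,
$$V'\le q^2V+2q\eta\,rf+\eta^2r^2\le qV+\eta.$$
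Thus $V\le\max\{R_0^2,1/\lambda\}$, and $|f|\le\sqrt V$ bounds $r$.

In both cases, (1) gives $\|w_i\|\le R=\max\{R_0,G/\lambda\}$. A nonzero neuron can become zero only if $x_t$ is parallel to it, which has probability zero. The last claim follows from the density of $y$ for the squared loss, and from $|r|\ge(1+e^R)^{-1}$ for the logistic loss. ∎

### A.2 Proof of Proposition 8

Let $a$ be the common sign. Define centers indexed by binary words: $z_\varnothing=z$, and for a word $\omega$ of length $t$ and $g\in\{0,1\}$,
$$z_{\omega g}=q_tz_\omega+\eta_t\,a\,r_t\,g\,x_t.$$
A test neuron with history $\omega$ lies within $\delta Q_t$ of $z_\omega$. Call $\omega$ *cut* if both $\omega0$ and $\omega1$ occur. Then $\mathcal N_{t+1}-\mathcal N_t$ counts the cut words of length $t$.

Suppose $\omega=\sigma10^k$ is cut, where $\sigma$ has length $s$ and $k=t-s-1$. Three events must occur.

1. The history $\sigma$ occurs. This event is in $\mathcal F_s$.

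2. The inputs $x_{s+1},\dots,x_{t-1}$ lie in a closed halfspace through the origin. Indeed, a neuron that is active at step $t$ is nonzero, and it was only rescaled during those steps. Fix finitely many caps such that every open hemisphere contains one. By Assumption 2, this event has probability at most $C\vartheta^k$, and it is independent of $\mathcal F_{s+1}$.

3. We have $|z_\omega^\top x_t|\le\delta Q_t$. Since $z_\omega=Q_{s+1,t}z_{\sigma1}$, this has $\mathbb P_t$-probability at most $(L\delta Q_{s+1}/\|z_{\sigma1}\|)^{1/4}$.

Choose an $\mathcal F_s$-measurable unit vector $e\perp z_\sigma$. Then $\|z_{\sigma1}\|\ge\eta_s|r_s\,e^\top x_s|$. Moreover $\mathbb P_s(|r_s\,e^\top x_s|\le\epsilon)\le2L\sqrt\epsilon$, so
$$\mathbb E_s\|z_{\sigma1}\|^{-1/4}\le(1+2L)\,\eta_s^{-1/4}.$$
Conditioning successively and summing over $\sigma$ and $s$ gives the second term of (4). For $\omega=0^t$, the same argument bounds the probability by $C\vartheta^t\min\{1,L\delta/\|z\|\}$. ∎

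### A.3 Proof of Proposition 9

We describe one round, starting at time $t$. Let $I$ be a set of neurons of sign $a$ whose common active cone
$$K=\{x:w_{i,t}^\top x>0\text{ for all }i\in I\}$$
has uniform spherical measure at least $\varphi>0$. Let $v$ be a neuron of the same sign, and put $b=\varphi/(4L^2)$. Consider the event
$$x_t,\dots,x_{n-1}\in-K,\qquad x_n\in K,\qquad |r_n|\ge b,\qquad \operatorname{dist}(x_n,\mathbb Rv_n)\ge b.$$
Its conditional probability is at least $\frac12(\varphi/L)^{n-t+1}$.

On this event, put $z=\eta_nar_nx_n$, so that $b^2\eta_n\le\|z\|\le G\eta_n$. At time $n+1$, every neuron of $I$ lies within $RQ_{t,n+1}=o(\eta_n)$ of $z$. Also $v_{n+1}$ equals $q_nv_n$ or $q_nv_n+z$, so its angle with $z$ is at most $\pi-b$.

Take $n$ so large that the neurons of $I$ make an angle at most $b/4$ with $z$. The common active cone of $I\cup\{v\}$ then contains the open cap of radius $b/4$ around the bisector of $z$ and $v_{n+1}$. Its measure is bounded below in terms of $\varphi$, $L$ and $d$.

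Start with one neuron and $\varphi=1/2$. After $k-1$ rounds, $I$ contains all $k$ neurons. One more round, with any $v\in I$ and with $n$ large, gives the stated bounds. All round lengths are deterministic, and for constant steps they do not depend on $t$ or $N$. ∎

### A.4 Completion of the Proof

*Part (i).* Take $\delta=c\eta^5$ in (4). Since $1-q^{1/4}\ge\lambda\eta/4$, summing over $t<n$ gives
$$\mathbb E\mathcal N_n\le C+Cc^{1/4}\lambda^{-1}\,\mathbb E\mathcal N_n.$$
As $\mathcal N_n\le2^n$ is finite, a small $c$ gives $\sup_n\mathbb E\mathcal N_n\le2C$. For each sign, cover the ball of radius $R_0$ by $(1+2R_0/\delta)^d$ balls of radius $\delta$. This proves the count. The diameter bound follows from (1).

*Part (ii).* Fix a pair of the same sign. From any state, (4) with $\delta=2R$ and $\mathcal N_s\le2$ shows that its first split occurs $n$ steps later with probability at most $Ce^{-cn}$.

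Next apply Proposition 9 with $k=2$. After gathering, (4) bounds the probability of any further split by $C\delta/\beta+C\delta^{1/4}/\eta$, which is at most $1/2$ for small $\delta$. Hence there are $n_0$ and $p>0$ such that, from any state, with probability at least $p$ no split occurs after the first $n_0$ steps.

Set $\tau_0=0$, and let $\tau_{k+1}-1$ be the first splitting step at or after $\tau_k+n_0$. The two bounds imply, for small $\kappa>0$,
$$\mathbb E\big[e^{\kappa(\tau_{k+1}-\tau_k)};\ \tau_{k+1}<\infty\ \big|\ \mathcal F_{\tau_k}\big]\le1-p/2.$$
Thus $\sum_k\mathbb E[e^{\kappa\tau_k};\tau_k<\infty]\le2/p$. A split at or after $t$ forces some finite $\tau_k$ to exceed $t-n_0$, so Markov's inequality gives the first estimate.

If no split occurs from step $\lfloor t/2\rfloor$ on, the distance at time $t$ is at most $2Rq^{t/2}$. This gives the second estimate after decreasing $\kappa$. ∎

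## Appendix B. Proof of Theorem 5

Here a split means a split of the whole network, and $\chi_t$ is its indicator. Put
$$e_i=\frac{w_i}{\|w_i\|},\qquad P_i=\mathrm{Id}-e_ie_i^\top,\qquad Z=(e_i-e_j)_{i<j},$$
$$\Delta=\max_{i,j}\|w_i-w_j\|,\qquad H=(\|w_1\|-\rho)^2.$$
Then $\operatorname{dist}(W,\Sigma)\le\sqrt H+\Delta$. A pair is split with probability $\phi_{ij}/\pi$, so $\mathbb E_t\chi_t\asymp\|Z_t\|$. Differentiating (2) gives
$$\mathbb E_t[r\,g_i\,x]=m\,e_i-\frac1{2\pi dN}\sum_j\big((\pi-\phi_{ij})w_j+\|w_j\|\sin\phi_{ij}\,e_i\big). \tag{5}$$

### B.1 One-Step Estimates

Since $|f(x)-(w_1^\top x)_+|\le\Delta$, the mean increment of $w_1$ is $-\eta\mu(w_1-\rho e_1)+O(\eta\Delta)$. Using $H'\le\|w_1'-\rho e_1\|^2$, we obtain
$$\mathbb E_tH'\le(1-\mu\eta)H+C\eta\Delta+C\eta^2,\qquad |H'-H|\le C\eta, \tag{6}$$
with $C$ independent of $N$ and the steps. Later constants may depend on $N$.

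Let $\mathcal O$ be the $\varepsilon$-neighborhood of $\Sigma$, for a small $\varepsilon$. Suppose $W\in\mathcal O$ and $\eta$ is small. With $s=\eta rx/q$, Taylor expansion of $w\mapsto w/\|w\|$ gives
$$e_i'-e_i=g_i\big(P_is/\|w_i\|+\mathcal R(w_i,s)\big).$$
The remainder $\mathcal R$ is $O(\eta^2)$, and it is $O(\eta^2)$-Lipschitz in $w_i$. Consequently,
$$\|Z'-Z\|\le C\eta(\Delta+\chi),\qquad \Delta'\le\Delta+G\eta\chi. \tag{7}$$

By (5) and $P_ie_j=e_j-e_i+O(\|Z\|^2)$, the leading term has mean
$$\frac{\eta}{2d}\Big(e_i-\frac1N\sum_je_j\Big)+O\big(\eta(\varepsilon+\eta)\|Z\|\big).$$
The remainders contribute $O(\eta^2\Delta)$ to $\mathbb E_tZ'$, because $\|Z\|\le C\Delta$. Fixing $\varepsilon$ small and applying Jensen's inequality,
$$\mathbb E_t\|Z'\|\ge\Big(1+\frac\eta{4d}\Big)\|Z\|-C\eta^2\Delta. \tag{8}$$

Finally, let $M$ be the martingale obtained by centering and summing the vectors
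$$\frac{\eta\,r\,g_1P_1x}{q\max\{\|w_1\|,\rho/2\}}.$$
Its increments are $O(\eta)$. Their conditional variance is at least $c\eta^2$, because $y$ is nonconstant and independent of $x$. In $\mathcal O$,
$$e_1'-e_1=M'-M+O(\eta\|Z\|+\eta^2). \tag{9}$$

### B.2 Parts (i) and (ii)

For constant steps, Theorem 4 gives $\mathbb E\Delta_t\to0$. Part (i) then follows from (6).

Now assume (3). On the event of finitely many splits, $\Delta_t=O(Q_t)$, and $\sum_t\eta_tQ_t\le1/\lambda$. By (6) and Robbins–Siegmund, $H_t\to0$ on this event. By (9), $e_1$ converges, so $W_t$ converges to a point of $\Sigma$. It remains to bound the probability of this event from below.

**Step 1: approaching $\Sigma$.** Under the hypotheses of (ii), $Q_t/\eta_t\to0$ and $\sum_tQ_t<\infty$. Let $h=\rho^2/32$. By Proposition 9, with positive probability at some large time $t_0$ we have $\|w_1\|\le\rho/2$, and $\Delta/\|w_1\|+\eta$ is as small as we wish.

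A split has probability at most $L\Delta/\|w_1\|$. Conditioning on no split therefore changes the mean in (6) by at most $C\eta\Delta/\|w_1\|$. So, with positive probability, the next step is not a split and satisfies
$$H'\le(1-\mu\eta)H+\mu\eta h/2.$$
Along such steps $\Delta$ does not increase and $H\le H_{t_0}$, so $\|w_1\|\ge\|w_{1,t_0}\|$. The argument can thus be repeated. For every sufficiently large $t_1$, with positive probability $H_{t_1}\le h$ and no split has occurred since $t_0$.

**Step 2: staying there.** Until the next split, $\Delta_t\le\bar\Delta_t:=2RQ_{t_0,t}$. From $t_1$, stop the process at the first split or when $H>\rho^2/4$. By (6), the stopped version of
$$H_t+C\sum_{s\ge t}(\eta_s\bar\Delta_s+\eta_s^2)$$
is a supermartingale. For large $t_1$, Ville's inequality bounds the probability of stopping with $H>\rho^2/4$ by $1/4$. Stopping at a split has probability at most $(2L/\rho)\sum_{t\ge t_1}\bar\Delta_t\le1/4$. This proves positivity.

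**Step 3: the limit $T\to\infty$.** Fix a pair and let $t_0=\lfloor T/2\rfloor$ and $q=1-\lambda\eta$. By Theorem 4, a split in $[t_0,T]$ has vanishing probability. By (4), the probability that the first split from $t_0$ on occurs after $T$ is at most
$$CT\max\{\vartheta,q^{1/4}\}^{T/2}+C\sum_{s>T}(Q_{t_0,s}/\eta_s)^{1/4}.$$
For $s\ge T$ we have $\eta_s\ge\eta T/s$, and hence $Q_{t_0,s}/\eta_s\le\eta^{-1}q^{T/2}(T/s)^{\lambda\eta T-1}$. Both terms tend to zero. A union bound over pairs completes the proof. ∎

### B.3 Part (iii)

Here $\eta_t=\alpha/t$ eventually, and $\sum_tQ_t=\infty$. Let $E$ be the event that $\operatorname{dist}(W_t,\Sigma)\to0$ and $W_t\in\mathcal O$ from a given time on. It suffices to show $\mathbb P(E)=0$. All times below are large.

For $2t\le n\le\infty$, we have $\mathbb E_t\|M_n-M_t\|^2\ge c/t$. Burkholder's inequality gives $\mathbb E_t\|M_n-M_t\|^4\le C/t^2$. By the Paley–Zygmund inequality, there is $c_1>0$ such that every $\mathcal F_t$-measurable vector $v$ satisfies
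$$\mathbb P_t\big(\|v+M_n-M_t\|\ge c_1t^{-1/2}\big)\ge c_1. \tag{10}$$
Put $b_t=\eta_t+\sqrt{\eta_t}\,\Delta_t$.

**Step 1: almost surely on $E$, $\|Z_t\|/b_t\to0$.** Fix $\delta>0$, and suppose $W_t\in\mathcal O$ and $\|Z_t\|\ge\delta b_t$. Let $\nu=\epsilon/b_t$ for a small $\epsilon>0$, so that $\nu\eta_s\le\epsilon$ for $s\ge t$. Let $S_s=\sum_{n\ge s}\eta_n^2\le C\eta_s$, and define
$$X_s=-\nu\|Z_s\|+AS_s(1+\nu^2\Delta_s^2),\qquad s\ge t.$$
In $\mathcal O$, (7) gives $X'-X\le D-A\eta^2(1+\nu^2\Delta^2)$, where
$$D=-\nu(\|Z'\|-\|Z\|)+CA\nu^2\eta^2\chi.$$
If $A\epsilon\le1$ and $\epsilon$ is small, then $|D|\le C\nu\eta(\Delta+\chi)\le1$. Using $e^D\le1+D+D^2$ and (8),
$$\log\mathbb E_se^D\le-\nu\eta\|Z\|\Big(\frac1{4d}-C(A+1)\epsilon\Big)+C\eta^2(1+\nu^2\Delta^2),$$
with $C$ independent of $A$.

Choose $A$ large and then $\epsilon$ small. Then $e^{X_s}$, stopped on leaving $\mathcal O$, is a supermartingale. On $E$ we have $X_s\to0$, so Fatou's lemma yields
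$$\mathbb P_t(E)\le e^{X_t}\le\exp\big(-\delta\epsilon+CA(\eta_t+\epsilon^2)\big)\le e^{-\delta\epsilon/2}.$$
By Lévy's law, this situation occurs only finitely often on $E$.

**Step 2: almost surely on $E$, $\Delta_t\le\sqrt{\eta_t}$ eventually.** Suppose $\Delta_t>\sqrt{\eta_t}$, and put $\bar b=\sqrt{\eta_t}\,\Delta_t>\eta_t$. Let $E_t'$ be the event that $W_s\in\mathcal O$ and $\|Z_s\|\le\delta b_s$ throughout $[t,2t]$. We bound its probability for small $\delta$.

Choose $j$ such that $v_s=w_{j,s}-w_{1,s}$ has $\|v_t\|\ge\Delta_t/2$. With $J_s=G\eta_t\sum_{t\le n<s}\chi_n$, we have on $[t,2t]$
$$\Delta_s\le\Delta_t+J_s,\qquad \|v_s-Q_{t,s}v_t\|\le J_s,\qquad Q_{t,s}\ge1/3.$$
While the conditions of $E_t'$ hold and $J_s\le\sqrt\delta\,\bar b$, we have $b_s\le3\bar b$. A split then has probability at most $C\delta\bar b$. Stopping when either condition fails and applying Markov's inequality gives
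$$\mathbb P_t\big(E_t',\ J_{2t}>\sqrt\delta\,\bar b\big)\le C\sqrt\delta.$$

On the rest of $E_t'$, the direction of $v_s$ stays within $C\sqrt{\delta/t}$ of that of $v_t$, and $\|v_s\|\ge c\Delta_t$. Moreover,
$$\operatorname{dist}(v_s,\mathbb Re_{1,s})\le R\|Z_s\|\le C\delta\bar b. \tag{11}$$
Thus $e_{1,s}$ stays within $C\sqrt{\delta/t}$ of $\pm e_{1,t}$. The sign cannot change, since the increments are $O(1/t)$. Now (9) gives
$$\|M_{2t}-M_t\|\le C\sqrt{\delta/t}+C/t<c_1t^{-1/2}.$$
By (10), $\mathbb P_t(E_t')\le1-c_1+C\sqrt\delta\le1-c_1/2$.

By Step 1, on $E$ the conditions of $E_t'$ hold from some time on. Applying Lévy's law for each such starting time proves the claim. Together, the two steps show that $\|Z_t\|/\eta_t\to0$ on $E$.

**Step 3: conclusion.** Consider a split with $|r_t|\ge1/(2L)$, say $g_i=1$ and $g_j=0$. Then $|e_i^\top x_t|\le\|Z_t\|$, so $\|P_ix_t\|\ge1/2$. Hence $e_i$ moves by at least $c\eta_t$ while $e_j$ does not move. On $E$, this can happen only finitely often.

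Such a split has conditional probability at least $c\|Z_t\|$. Two applications of conditional Borel–Cantelli show that, almost surely on $E$, $\sum_t\|Z_t\|<\infty$ and there are finitely many splits in total.

Two distinct neurons can become equal only if the input is parallel to their difference, which has probability zero. Hence, for some $j$ and $t_0$, we have $w_{j,t}-w_{1,t}=Q_{t_0,t}v$ for all $t\ge t_0$, with $v=w_{j,t_0}-w_{1,t_0}\neq0$. The first inequality in (11) gives
$$\sum_tQ_t\operatorname{dist}(v,\mathbb Re_{1,t})<\infty.$$
By (9), $e_{1,t}$ converges. Since $\sum_tQ_t=\infty$, its limit is $\sigma v/\|v\|$ for some sign $\sigma$. Summing (9) from $t$ to infinity shows that, for all $t$ beyond some $t_1\ge t_0$,
$$\big\|e_{1,t}-\sigma v/\|v\|+M_\infty-M_t\big\|<c_1t^{-1/2},$$
because the left side is $O(1/t)$.

For fixed $j,t_0,\sigma,t_1$, this event has $\mathbb P_t$-probability at most $1-c_1$ for all large $t$, by (10). It is null by Lévy's law. A countable union gives $\mathbb P(E)=0$. ∎

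## Appendix C. Proof of Theorem 7

The constants $C$ and $c$ in this appendix do not depend on $N$ or $\eta$, and $\eta$ is small. With $p=rgx$, a neuron undergoes the linear map
$$a'=qa+\eta\,p^\top w,\qquad w'=qw+\eta\,a\,p.$$

### C.1 Invariant Bounds

Both losses satisfy $rf\le1$, and $r(\cdot,y)$ is nonincreasing and $1$-Lipschitz. Since $|f|\le V/2$, we have $|r|\le G:=1+V_*$ when $V\le V_*$. If $\eta G^2\le\lambda/2$, then
$$V'\le(q^2+\eta^2G^2)V+4q\eta\,rf\le(1-\lambda\eta/2)V+4\eta\le V_*.$$
We may also assume that the linear map has singular values in $[1/2,2]$.

Let $I=\|w\|^2-a^2$, the usual balancedness quantity (Du et al., 2018). If $I\ge0$, then
$$I'=q^2I+\eta^2\big(a^2\|p\|^2-(p^\top w)^2\big)\ge(q^2-\eta^2G^2)I\ge0. \tag{12}$$
Thus admissibility is preserved.

Let $Y=a+\|w\|$ and $e=w/\|w\|$. From $\|w'\|\ge e^\top w'$ and Assumption 6(i),
$$Y'\ge(1+\eta h)Y,\qquad h=r\,(e^\top x)_+-\lambda,\qquad \mathbb E_th\ge\lambda/2\ \text{ if }\sup_{\|x\|\le1}f(x)\le\lambda/2. \tag{13}$$
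Initially $Y>0$ for every neuron. If $V_t\to0$, then (13) and the martingale law of large numbers would force $\log Y_t\to\infty$, a contradiction. Hence $\limsup_tV_t>0$ almost surely.

By Propositions 10 and 11, the conclusion of Theorem 7 has conditional probability bounded below whenever $V_t\ge v$. Lévy's law then proves the theorem. The statement about $f_t$ follows from homogeneity and $V\le V_*$.

### C.2 Proof of Proposition 10

Introduce a test neuron $\theta_t=(a_t,w_t)$, started at $\sqrt{V_0/2}\,(1,e)$. Let $Y_t$ and $I_t$ refer to it. Put $k_i=\|\theta_{i,0}\|/\sqrt{V_0}$, so that $\frac1N\sum_ik_i^2=1$, and write
$$\theta_{i,t}/k_i=\beta_{i,t}\theta_t+\zeta_{i,t},\qquad \zeta_{i,t}\perp\theta_t,\qquad \epsilon_t=\max_i\|\zeta_{i,t}\|/\|\theta_t\|.$$
Initially $\epsilon_0\le\delta$ and $|\beta_{i,0}-1|\le\delta$.

Let $\varrho=\sqrt\lambda/4$. Let $\tau$ be the first time $t$ at which one of the following holds:

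- some gate differed from the test neuron's gate at step $t-1$;
- $\epsilon_t>\varrho/(2\sqrt{V_*})$;
- some $\beta_{i,t}\notin[1/2,2]$.

Before $\tau$ we have $\|\theta_t\|^2\le4V_*$. By (12) and $I_0=0$, also $I_t\le C\eta$. Any neuron outputs at most $(a+\|w\|)^2/4$, so $f_t\le(Y_t+\varrho)^2$. The drift bound in (13) therefore applies whenever $Y_t\le\varrho$.

**Step 1: small values of $Y$ are rare.** Let $U=(\varrho/Y)^{b/\eta}$ for a small constant $b>0$. Then $U_0\le1$. Since $(1+\eta h)^{-b/\eta}\le e^{-bh+b\eta h^2}$, (13) gives a constant $\vartheta_0<1$ with
$$\mathbb E_tU'\le\vartheta_0U+2\qquad(t<\tau).$$
The term $2$ covers the case $Y>\varrho$.

Call a time *bad* if $Y<\varrho/2$, and *good* otherwise. Let $n_t$ count the bad times before $t$, and set $K=2^{b/(2\eta)}$. At bad times $U>K^2$. Hence, for some $c>0$, the process $(K+U_t)e^{cn_t-2t/K}$ stopped at $\tau$ is a supermartingale. By Ville's inequality, with probability at least $3/4$,
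$$cn_t\le\log8+2t/K\qquad\text{for all }t\le\tau. \tag{14}$$

**Step 2: contraction at good times.** At a good time before $\tau$, the identity $2a=Y-I/Y$ gives $a,a'\ge\varrho/16$. Write $\theta_i/k_i=(\tilde a,\tilde w)$, and put
$$\xi=\tilde w-(\tilde a/a)w,\qquad \omega=w^\top\xi.$$
If the gates agree, direct calculation gives
$$\xi'=q\xi-\eta(p^\top\xi)\frac{w'}{a'},\qquad \omega'=q^2\omega-\eta(p^\top\xi)\Big(\eta\,p^\top w+\frac{I'}{a'}\Big).$$
We have $I'=O(\eta)$ and $w'^\top\xi=q\omega+O(\eta\|\xi\|)$. So, for a constant $C_1$,
$$|\omega'|\le q^2|\omega|+C_1\eta^2\|\xi\|,\qquad \|\xi'\|\le(q+C_1\eta^2)\|\xi\|+C_1\eta|\omega|.$$
Thus $\Lambda=\|\xi\|+(2C_1/\lambda)|\omega|$ satisfies $\Lambda'\le(q+C\eta^2)\Lambda\le e^{-\lambda\eta/2}\Lambda$. At both ends of the step, $\Lambda$ is comparable to $\|\zeta_i\|$, because $a$ and $a'$ are bounded below.

**Step 3: no exit.** Any step with agreeing gates satisfies
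$$\|\zeta_i'\|\le2\|\zeta_i\|,\qquad \|\theta'\|\ge\|\theta\|/2,\qquad |\beta_i'-\beta_i|\le4\epsilon.$$
There are at most $n_t+1$ runs of good times before $t$. Hence, if $t\le\tau$ and all earlier gates agree, then $\epsilon_t\le\delta C^{n_t+1}e^{-\lambda\eta t/2}$. Since $1/K=o(\eta)$, on the event (14) this gives
$$\epsilon_t\le\bar\epsilon_t:=C\delta e^{-\lambda\eta t/4}.$$

Choose $\delta$ so that $\sum_t\bar\epsilon_t$ is small. On (14), only a gate disagreement can then trigger $\tau$. A disagreement at a step with $t<\tau$ and $\epsilon_t\le\bar\epsilon_t$ requires $|w_t^\top x_t|\le3\bar\epsilon_t\|w_t\|$. Its total probability is at most $3L\sum_t\bar\epsilon_t\le1/4$. Therefore, with probability at least $1/2$, $\tau=\infty$ and $\epsilon_t\to0$. ∎

### C.3 Proof of Proposition 11

Represent each neuron by its direction and its norm, and allow the norm to be zero. The dynamics extends to these states by homogeneity, and the states with $v\le V\le V_*$ form a compact set.

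One step is jointly continuous in the state and the sample wherever $x=0$, or $x$ is orthogonal to no input direction. Call such steps *regular*. By continuity and compactness, it suffices to reach the open set $\mathcal T_\delta$ from each state by finitely many regular steps that use points of the support.

A *push along $e$* feeds the input $0$ until $V\le\lambda$, and then feeds the point of Assumption 6(ii). At that step $\|x\|\,r\ge3\lambda/2$. Write $u=e^\top w$. Up to a positive factor, a push fixes inactive neurons and acts on active ones by
$$(a,u,w_\perp)\mapsto(a+su,\ u+sa,\ w_\perp),\qquad s=\eta\|x\|r/q\in[\lambda\eta,1/2].$$
In particular, a positive output weight stays positive.

**Step 1: making all output weights positive.** Suppose $\psi=a_i/\|w_i\|\in[-1,0]$. Choose a regular push such that the cosine $k$ between $e$ and $w_i$ lies in $[1/3,2/3]$. Then
$$\psi'=\frac{\psi+sk}{\sqrt{1+2\psi sk+\psi^2s^2}}>\psi.$$
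This is clear if $sk\ge|\psi|$. Otherwise it is equivalent to $s(k^2-\psi^4)<2|\psi|k(1-\psi^2)$, which follows from
$$k^2-\psi^4<k^2(1-\psi^4)\le2k^2(1-\psi^2).$$
By compactness of the range of $(\psi,s,k)$, the gain is bounded below. Finitely many pushes therefore make every $a_i$ positive.

**Step 2: aligning the neurons.** Repeated pushes along a regular direction $e$ now remain regular. On an active neuron, up to a common factor, they multiply $a+u$ by $1+s$, multiply $a-u$ by $1-s$, and fix $w_\perp$. Its direction thus converges to $(1,e)/\sqrt2$.

Choose a regular direction $e^{(1)}$. Choose $e^{(2)}\ne-e^{(1)}$ so close to $-e^{(1)}$ that it activates every neuron inactive for $e^{(1)}$ and has negative inner product with $e^{(1)}$. Let $e^{(3)}$ be their bisector.

Push along $e^{(1)}$ until its active neurons are inactive for $e^{(2)}$ and active for $e^{(3)}$. Push along $e^{(2)}$ until the remaining neurons are active for $e^{(3)}$. Further pushes along $e^{(3)}$ send all directions to $(1,e^{(3)})/\sqrt2$.

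In this last phase, each nonzero input multiplies $a+u$ by at least $1+\lambda\eta/2$. Zero inputs are used only when $V>\lambda$, so $V>\lambda$ after infinitely many pushes. The state therefore enters $\mathcal T_\delta$. ∎
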